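\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\title{Even and Odd Memory in Limited-Memory BFGS\\ on a Class of Nonsmooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Does limited memory BFGS (L-BFGS) get past a kink sooner when it stores more updates? We study this question for the scaled method with $m\ge2$ updates and the standard Armijo-Wolfe bracketing line search, applied in exact arithmetic from a random starting point to the function $f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)}$ of Asl and Overton. The answer depends on the \emph{parity} of $m$. Let $A=a/\sqrt{n-1}$ be large and let the Armijo parameter be less than $1/4$. If $m$ is odd, the probability of finding an unbounded direction within $N\ge m$ iterations is $\min\{1,NA^{-4}\log^{m-2}A\}$, up to constant factors. If $m$ is even, then under an arithmetic condition that holds for almost every Armijo parameter and for the customary ones, $O(A^{10/3})$ iterations suffice with probability bounded away from zero, while $A^{3-o(1)}$ are necessary. Thus two updates beat any fixed odd number of updates by a power of $A$. For all sufficiently large $m$ the same bounds govern the expected number of iterations, and the method terminates from almost every starting point for every $a$, contrary to what floating point experiments had suggested.
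\end{abstract}

\section{Introduction}\label{sec:intro}

The main parameter of the L-BFGS method \cite{LN89}, \cite[Sec.~7.2]{NW06} is the number $m$ of stored updates. It is usually regarded as a trade between the cost of an iteration and the quality of the search direction. In this paper we show that on a basic nonsmooth example, the power of the problem parameter that governs the iteration count goes up and down with the parity of $m$.

The example is
\begin{equation}\label{fdef}
f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)},\qquad a>0,\quad n\ge2 .
\end{equation}
It models a kink along which a function continues to decrease. Full BFGS, whose effectiveness on nonsmooth problems was documented by Lewis and Overton \cite{LO13}, always finds a direction along which \eqref{fdef} is unbounded below, as Xie and W\"achter proved \cite{XW17}. See \cite{Xie26} for recent positive and negative results on full BFGS for other convex functions.

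Asl and Overton \cite{AO21} discovered that scaled L-BFGS with $m=1$ behaves quite differently. With the bracketing line search of \cite{LO13} and $a\ge2\sqrt{n-1}$, its iterates converge to a point of the kink from every starting point off the kink. They recently extended this to $a\ge\sqrt{3(n-1)}$, and proved that the unscaled method with $m=1$ always succeeds \cite{AO26}. For $m\ge2$ the published evidence that we know of is experimental. The failure rates in \cite[Sec.~4]{AO21} fall as $m$ grows and rise as $a$ grows, and it is suggested in \cite[Sec.~2.3]{AO20} that each $m$ has a threshold for $a$ beyond which the scaled method always fails.

We ask how \emph{long} the scaled method stays at the kink, and how this time depends on $m$. Write
\[
A=\frac{a}{\sqrt{n-1}},\qquad \eps=A^{-2},
\]
and let $T$ be the iteration at which an unbounded direction is found. We use the same deterministic line search as \cite{AO21}, so that only the starting point is random. For odd $m\ge3$ we show that $T$ lives on the scale $A^4/\log^{m-2}A$. Each additional pair of updates therefore gains only a factor $\log^2A$. For even $m$ we show that the scale lies between $A^3/\log^{m-1}A$ and $A^{10/3}$.

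The reason is as follows. As the iterates zigzag across the kink, the search directions alternate between two nearly opposite vectors, and the method escapes when this pair has rotated far enough. The oldest stored update was made while crossing the kink in the current direction if $m$ is even, and in the opposite direction if $m$ is odd. In the odd case this produces a restoring force on the rotation, so that escape has to wait for a burst of exceptionally short steps. In the even case the force cancels exactly, and the effects of many moderately short steps accumulate in a heavy-tailed random walk.

Our scalar recurrence generalizes the one in \cite{AO21}; a related reduction for full BFGS appears in \cite{XW17}. The link between the bracketing line search and binary expansions was found in \cite{LO13} for the absolute value. To exploit it we borrow three ideas from the theory of expanding interval maps: the Markov chain of image intervals \cite{Hof79}, the inequality expressing that expansion outweighs cutting \cite{LY73}, and stability under perturbation \cite{Kel82}. Our maps depend on the past of the orbit, so we prove the versions that we need.

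In \S\ref{sec:method} we derive the recurrence and describe the line search. The results for odd and even $m$ are Theorem~\ref{thm:odd} in \S\ref{subsec:odd} and Theorem~\ref{thm:even} in \S\ref{subsec:even}. Theorem~\ref{thm:as} in \S\ref{subsec:as} gives, for large $m$, termination from almost every point and bounds on $\E T$. In \S\ref{sec:conclude} we discuss the published experiments and what remains open. Two technical proofs are deferred to Appendices~\ref{appA} and~\ref{appB}.

\section{The Scaled L-BFGS Method}\label{sec:method}

Fix $0<c_1<c_2<1$. A steplength $t$ satisfies the Armijo and Wolfe conditions at iteration $k$ if, respectively,
\begin{align*}
&f(x_k+td_k)\le f(x_k)+c_1t\nabla f(x_k)^Td_k,\\
&\nabla f(x_k+td_k)\text{ exists and }\nabla f(x_k+td_k)^Td_k\ge c_2\nabla f(x_k)^Td_k .
\end{align*}
The \emph{bracketing line search} starts with the bracket $(0,\infty)$ and the trial $t=1$. If the Armijo condition fails, $t$ becomes the upper end of the bracket. Otherwise, if the Wolfe condition fails, $t$ becomes the lower end. If both hold, $t_k=t$ is returned. The next trial is the midpoint of the bracket if the bracket is finite, and $2t$ if it is not.

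Set $s_k=t_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$. Scaled L-BFGS-$m$ takes $d_0=-\nabla f(x_0)$ and $d_k=-H_k\nabla f(x_k)$ for $k\ge1$. The matrix $H_k$ is obtained from $(s_{k-1}^Ty_{k-1}/y_{k-1}^Ty_{k-1})I$ by applying the updates
\begin{equation}\label{update}
H\mapsto\Big(I-\frac{s_jy_j^T}{s_j^Ty_j}\Big)H\Big(I-\frac{y_js_j^T}{s_j^Ty_j}\Big)+\frac{s_js_j^T}{s_j^Ty_j}
\end{equation}
for $j=\ell,\ldots,k-1$, where $\ell=\max\{0,k-m\}$. The method terminates if no Armijo-Wolfe step exists.

Throughout, $m\ge2$, $p=m-1$ and $0<c_1<1/4$. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $m$ and $c_1$. We write $\tr{x}=\min\{|x|,1\}$, which is subadditive.

By symmetry we take $x_0^{(1)}>0$. The Wolfe condition forces $x_k^{(1)}$ to change sign at each step. Put $\nu=\sqrt{n-1}$. All gradients and steps lie in the plane with orthonormal basis $(1,0,\ldots,0)^T$, $(0,1,\ldots,1)^T/\nu$, and we use this basis. Then $\nabla f(x_k)=((-1)^ka,\nu)^T$. Define $D_k$, $z_k$, $u_k$ and $\sigma_k$ by
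\[
d_k=-D_k\begin{bmatrix}(-1)^k\\ Az_k\end{bmatrix},\qquad u_k=|x_k^{(1)}|,\qquad \sigma_k=t_kD_k=u_k+u_{k+1},
\]
so that $D_0=a$ and $z_0=\eps$. The slope of $f$ along $d_k$ is $-aD_k(1+z_k)$ before the kink and $aD_k(1-z_k)$ after it. Accordingly, let
\[
T=\inf\{k:z_k\ge1\}.
\]
Finally, set $z_j=\eps$ for $j<0$ and
\[
w_k=z_k+z_{k-1},\qquad r_k=\frac{u_k}{D_k},\qquad R_k=\frac{\sigma_{k-1}}{\sigma_k},\qquad \varphi(z)=\frac{1-z+c_1(1+z)}2 .
\]

\begin{lemma}\label{lem:rec}
For $1\le k\le T$ we have $D_k=\sigma_{k-1}(1-z_{k-1})/2$ and
\begin{equation}\label{rec}
(1-z_{k-1})w_k=\eps+z_{k-m}^2+Y_k,\qquad Y_k=\sum_{j=\max\{1,k-p\}}^{k-1}R_j\cdots R_{k-1}\,w_j^2 .
\end{equation}
For $k<T$ we have $|z_k|<1$, the Wolfe condition is $t>r_k$, and the Armijo condition is $t\le r_k/\varphi(z_k)$. If $T<\infty$, the method terminates at iteration $T$ or $T+1$ with a direction along which $f$ is unbounded below.
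\end{lemma}

\begin{proof}
Let $b_j=(-1)^jAz_j$ and $\gamma_j=\sigma_j/(2a)$. As $y_j=(\pm2a,0)^T$, the initial matrix is $\gamma_{k-1}I$, and \eqref{update} maps $H$ to
\[
\gamma_j\begin{bmatrix}1&b_j\\ b_j&b_j^2\end{bmatrix}+\begin{bmatrix}0&0\\0&h\end{bmatrix},\qquad h=(-b_j,1)\,H\,(-b_j,1)^T .
\]
Hence $H_k$ has this form with $j=k-1$ and
\[
h=\gamma_{k-1}(1+b_\ell^2)+\sum_{j=\ell+1}^{k-1}\gamma_{j-1}(b_j-b_{j-1})^2=\gamma_{k-1}A^2(\eps+z_{k-m}^2+Y_k).
\]
Multiplying by the gradient gives $D_k=a\gamma_{k-1}(1-z_{k-1})$ and $AD_kw_k=\nu h$, which is \eqref{rec}. In particular $z_k>-z_{k-1}>-1$. For $t>r_k$ the change in $f$ is $a(1-z_k)tD_k-2au_k$, and the two line search conditions follow.

If no step exists at iteration $T$, then $f$ is unbounded below along $d_T$. If a step exists, the same computation shows that the descent direction $d_{T+1}$ is parallel to the kink or points away from it.
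\end{proof}

We shall use the following consequences repeatedly:
\begin{equation}\label{basic}
R_k=\frac{2}{t_k(1-z_{k-1})},\qquad w_k\ge\frac\eps2,\qquad r_{k+1}=F_{t_k,z_k}(r_k),\quad F_{t,z}(r)=\frac{2(1-r/t)}{1-z}.
\end{equation}
Note that $z_k$, $w_k$ and $Y_k$ are determined by $t_0,\ldots,t_{k-1}$, and that $w_k\ge2$ implies $T=k$. Subtracting two consecutive instances of \eqref{rec} gives, for $k>m$,
\begin{equation}\label{twostep}
z_k-z_{k-2}=z_{k-1}w_k-z_{k-2}w_{k-1}+w_{k-m}(z_{k-m}-z_{k-m-1})+Y_k-Y_{k-1}.
\end{equation}
When the $w_j$ are small compared with the $|z_j|$, the $z_j$ alternate in sign. The third term on the right then reinforces the first two if $m$ is odd, and opposes them if $m$ is even.

\subsection{The Bracketing Line Search when $|z_k|$ is Small}\label{subsec:ls}

Let $\delta\le\min\{1/35,c_1/4\}$ be a positive number depending only on $c_1$; it is fixed in Appendix~\ref{appA}. For $|z|\le\delta$ we have $1/2+c_1/4\le\varphi(z)\le0.64$. Suppose that $z_k=z$ and $r_k<1$. By Lemma~\ref{lem:rec}, the line search returns $t$ exactly when $r_k\in I_t(z)$, where, for $j\ge0$,
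\[
I_t(z)=[\varphi(z)t,\,t)\ \text{ if }t=2^{-j},\qquad I_t(z)=[\tfrac23t,\,\tfrac43\varphi(z)t)\ \text{ if }t=\tfrac34\,2^{-j}.
\]
Let $\mathcal T$ be the set of these steplengths. The intervals $I_t(z)$ partition $(0,1)$ and have length at least $ct$. In the two cases, $F_{t,z}$ maps $I_t(z)$ onto
\[
B(z)=\Big(0,\frac{(1-c_1)(1+z)}{1-z}\Big]\quad\text{and}\quad B'(z)=\Big(\frac{2-8\varphi(z)/3}{1-z},\frac{2}{3(1-z)}\Big],
\]
respectively. We have $(0,2/3]\subset B(z)\subset(0,1)$.

\begin{lemma}\label{lem:small}
If $k<T$ and $|z_j|\le\delta$ for $0\le j<k$, then $r_j<1$ and $R_j\ge3/2$ for $1\le j\le k$, and $z_k^2\le6w_{k+1}$.
\end{lemma}

\begin{proof}
The Armijo condition gives $r_j\in B(z_{j-1})$, so $t_j\le1$ and $R_j\ge3/2$. With $\ell=\max\{0,k+1-m\}$ we have $|z_k|\le|z_\ell|+w_{\ell+1}+\cdots+w_k$. By the Cauchy-Schwarz inequality,
\[
z_k^2\le\Big(1+\sum_{i\ge1}(2/3)^i\Big)(z_\ell^2+Y_{k+1})\le6w_{k+1}.\qedhere
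\]
\end{proof}

It is convenient to separate the line search from the recurrence. A \emph{driven process} starts with $r_0$ uniform on an interval $J_0\subset(0,1)$. At time $k$ it uses a parameter $z_k\in[-\delta,\delta]$, which may be any function of $t_0,\ldots,t_{k-1}$. It defines $t_k$ by $r_k\in I_{t_k}(z_k)$, and $r_{k+1}$ by \eqref{basic}. Let $\F_k$ be the $\sigma$-field generated by $t_0,\ldots,t_{k-1}$. Since the maps are affine, $r_k$ is, conditionally on $\F_k$, uniform on the interval $J_k$ given by
\[
J_{k+1}=F_{t_k,z_k}\big(J_k\cap I_{t_k}(z_k)\big).
\]
We identify intervals with the same endpoints and put $V_k=1/|J_k|\ge1$. We call $k$ a \emph{renewal time} if $J_k=B(z_{k-1})$. We call $k$ \emph{settled} if it is even, $k-6m$ is a renewal time, and $t_{k-6m}=\cdots=t_{k-1}=1/2$. For a word $\tau=(\tau_1,\ldots,\tau_l)\in\mathcal T^l$ let
\[
Q(\tau)=\prod_{i=1}^l\frac2{\tau_i},\qquad\text{and let}\qquad Q_{j,k}=Q(t_j,\ldots,t_{k-1}).
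\]

\begin{lemma}\label{lem:renew}
The following hold uniformly over all driven processes.
\begin{itemize}
\item[(a)] $\E[V_{k+l}\mid\F_k]\le0.9^lV_k+C\le CV_k$ for all $l\ge0$.
\item[(b)] $\E[V_{k+l};\,(t_k,\ldots,t_{k+l-1})=\tau\mid\F_k]\le CV_k/Q(\tau)$ for $\tau\in\mathcal T^l$, $l\le2m$.
\item[(c)] If $k$ is a renewal time and $t\in\{1/2,1/4,\ldots\}$, then $\Prob(t_k=t\mid\F_k)\ge t/3$, and on this event $k+1$ is a renewal time.
\item[(d)] For each $v$ there are $N_v$ and $c_v>0$ such that if $V_k\le v$, then $k+N_v$ is a renewal time with conditional probability at least $c_v$.
\item[(e)] There is $\lambda<1$ with $\E[V_{k+l};\text{ no settled time in }(k,k+l]\mid\F_k]\le C\lambda^lV_k$.
\end{itemize}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{appA}.
\end{proof}

For $1\le l\le p$, at most $Ci^{l-1}$ words of length $l$ have $2^i\le Q(\tau)<2^{i+1}$. Summing over $i$ shows that, for all $x>0$,
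\begin{equation}\label{sums}
\sum_{\tau\in\mathcal T^l}\frac{\tr{xQ(\tau)}}{Q(\tau)}\le Cx\log^l(2+1/x),\qquad
\sum_{\tau\in\mathcal T^l}\frac{\tr{xQ(\tau)}^{5/4}}{Q(\tau)}\le Cx\log^{l-1}(2+1/x).
\end{equation}
So, by (b), if $X>0$ is $\F_j$-measurable and $j<k\le j+p$, then
\begin{align}
\E[V_k\tr{XQ_{j,k}}\mid\F_j]&\le CV_jX\log^p(2+1/X),\label{mom1}\\
\E[V_k\tr{XQ_{j,k}}^{5/4}\mid\F_j]&\le CV_jX\log^{p-1}(2+1/X).\label{mom2}
\end{align}

\section{Termination of Scaled L-BFGS}\label{sec:theory}

\textbf{Assumption 1.} Unless stated otherwise, $x_0^{(1)}$ is uniformly distributed on $[-1,1]$ (by symmetry, on $(0,1]$), and $A$ exceeds a sufficiently large constant depending on $m$ and $c_1$. The other components of $x_0$ play no role.

\medskip
We shall use several stopping times $\theta$ such that $|z_k|\le\delta$ for $k<\theta$. Any such time satisfies $\theta\le T$. In each case we continue $t_k$ and $J_k$ from time $\theta$ on with parameter $0$, which gives a driven process that agrees with the method up to time $\theta$. The symbols $z_\theta$, $w_\theta$ and $Y_\theta$ still refer to the method.

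Here $J_0=(0,1/a]$. It contains $I_t$ for a power of two $t>1/(2a)$, and it meets $I_t$ only for $t\le2/a$. So time $1$ is a renewal time with probability at least $1/6$, and $\E V_1\le C$ by Lemma~\ref{lem:renew}(b). Parts (a), (c) and (d) then give
\begin{equation}\label{start}
\E V_k\le C,\qquad \Prob(k\text{ is a renewal time})\ge c\qquad(k\ge1).
\end{equation}
We also have $|z_k|\le|z_{k-1}|+2(\eps+|z_{k-m}|+Y_k)$ for $1\le k\le\theta$, so
\begin{equation}\label{early}
|z_k|\le C(\eps+Y_1+\cdots+Y_k)\qquad(k\le\min\{\theta,2m+1\}).
\end{equation}

\subsection{The Termination Time when $m$ is Odd}\label{subsec:odd}

Let $\delta_1>0$ be a small constant, to be chosen, and let
\[
\theta=\inf\{k\ge1:w_k>\delta_1\}.
\]
By induction, Lemma~\ref{lem:small} gives $|z_k|\le\sqrt{6\delta_1}+\delta_1\le\delta$ for $k<\theta$. Also $Y_k\le2\delta_1$ for $k<\theta$. Put
\[
\xi_k=\max\{|z_k|-\sqrt\eps,0\},\qquad \bar Y_k=\sum_{j=k-2m+1}^{k+2}Y_j .
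\]
The next lemma expresses the restoring force. Its constants do not depend on $\delta_1$.

\begin{lemma}\label{lem:odd}
Let $m$ be odd and $\delta_1$ small enough. For $2m\le k<\theta-2$,
\begin{equation}\label{lyap}
\xi_{k+2}^{7/4}\le\xi_k^{7/4}-\xi_k^{15/4}+C\bar Y_k^{5/4},\qquad \xi_{k+2}^{15/4}\le\xi_k^{15/4}+C\bar Y_k^{5/4}.
\end{equation}
Consequently, for every $N$,
\begin{equation}\label{zsum}
\sum_{k=1}^N\E[V_k\xi_k^{15/4};k<\theta]\le C\sum_{k=1}^N\E[V_kY_k^{5/4};k<\theta].
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\max\{|z_k|,\bar Y_k^{1/3}\}\le C\delta_1^{1/3}$ and $q=\eps+z_k^2$. Since $w_i^2\le Y_{i+1}$, we have $w_i\le\mu^{3/2}$ for $k-2m<i\le k+1$. Thus $z_i=(-1)^{k-i}z_k+O(\mu^{3/2})$ in this range. By \eqref{rec}, $w_j=q+O(\mu^{5/2}+\eps\mu)$ for $k+2-m\le j\le k+2$. As $m$ is odd, \eqref{twostep} becomes
\[
z_{k+2}=(1-4q)z_k+Y_{k+2}-Y_{k+1}+O\big(\mu^{3/2}(\eps+\mu^2)\big).
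\]
If $\mu<\sqrt\eps/2$, then $\xi_k=\xi_{k+2}=0$. Otherwise the $O$-term is at most $\mu^3$, and
\[
|z_{k+2}|\le|z_k|-4|z_k|^3+2\mu^3 .
\]
If $\mu=|z_k|$, this gives $\xi_{k+2}\le\xi_k(1-2\xi_k^2)$. If $\mu^3=\bar Y_k$, it gives $\xi_{k+2}\le\xi_k+2\mu^3$, where $\xi_k\le\mu$ and $\mu^{15/4}=\bar Y_k^{5/4}$. In both cases \eqref{lyap} follows.

For $k\le2m+1$ and $k<\theta$, \eqref{early} gives $\xi_k^{15/4}\le\xi_k^{7/4}\le C\sum_{j\le k}Y_j^{5/4}$. Summing the first inequality in \eqref{lyap} therefore yields
\[
\sum_{k\le N,\,k<\theta}\xi_k^{15/4}\le C\sum_{k\le N,\,k<\theta}Y_k^{5/4}.
\]
Let $\alpha_k=\E[V_k\xi_k^{15/4};k<\theta]$. The second inequality and Lemma~\ref{lem:renew}(a) give
\[
\alpha_{k+2}\le0.9\alpha_k+C\E[\xi_k^{15/4};k<\theta]+C\sum_{j=k-2m+1}^{k+2}\E[V_jY_j^{5/4};j<\theta].
\]
Summing over $2m\le k\le N-2$ and using the preceding bounds proves \eqref{zsum}.
\end{proof}

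\begin{theorem}\label{thm:odd}
Let $m\ge3$ be odd. Under Assumption 1, for every $N\ge m$,
\[
c\min\Big\{1,\frac{N\log^{m-2}A}{A^4}\Big\}\le\Prob(T\le N)\le C\,\frac{N\log^{m-2}A}{A^4}.
\]
\end{theorem}

\begin{proof}
Let $\psi(x)=x^2\log^{p-1}(1/x)$, so that $\psi(\eps)$ is a constant multiple of $A^{-4}\log^{m-2}A$. For $1\le k\le\theta$, \eqref{rec} gives
\begin{equation}\label{wbound}
w_k\le6\eps+4\xi_{k-m}^2+2Y_k,\qquad Y_k\le C\sum_{j=\max\{1,k-p\}}^{k-1}Q_{j,k}w_j^2 .
\end{equation}
Hence $\psi(w_k)\le C\psi(\eps)+\eta\,(\xi_{k-m}^{15/4}+Y_k^{5/4})$ for $k<\theta$, where $\eta\to0$ as $\delta_1\to0$. Consider the finite number
\[
\Sigma=\sum_{k=1}^N\E[V_k\tr{Y_k}^{5/4};k\le\theta].
\]
By \eqref{wbound}, \eqref{mom2}, \eqref{start} and \eqref{zsum},
\[
\Sigma\le C\sum_{j=1}^N\E[V_j\psi(w_j);j<\theta]\le CN\psi(\eps)+C\eta\Sigma .
\]
Fix $\delta_1$ so that $C\eta\le1/2$. Then $\Sigma$ and both sides of \eqref{zsum} are at most $CN\psi(\eps)$. If $\theta\le N$, then \eqref{wbound} shows that $Y_\theta\ge c$ or $\xi_{\theta-m}\ge c$. So
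\begin{equation}\label{thetaodd}
\Prob(T\le N)\le\Prob(\theta\le N)\le CN\psi(\eps).
\end{equation}

For the lower bound, call $k\ge1$ \emph{good} if $k<\theta$, $k$ is a renewal time, and $|z_j|\le\eps^{1/4}$ for $k-m\le j\le k$. By \eqref{start}, \eqref{thetaodd} and Markov's inequality applied to \eqref{zsum},
\begin{equation}\label{good}
\sum_{k=1}^N\Prob(k\text{ is good})\ge N\big(c-CN\psi(\eps)-C\eps^{-15/16}\psi(\eps)\big)\ge cN/2,
\end{equation}
provided that $N\psi(\eps)$ is below a small constant.

Let $k$ be good. Choose $t_k,\ldots,t_{k+p-2}$ in $\{1/2,1/4,\ldots\}$ with $Q_{k,k+p-1}\le\eps^{-1/8}$. There are at least $c\log^{p-1}(1/\eps)$ choices. We have $w_k\le2\eps^{1/4}$, and $Y_{j+1}\le R_j(Y_j+w_j^2)\le3R_jw_j$ for $j<\theta$. So \eqref{rec} gives inductively $w_j\le CQ_{k,j}\eps^{1/4}\le\delta_1$ for $k\le j<k+p$. Thus $\theta\ge k+p$.

Now let $t_{k+p-1}$ be the power of two for which $C_0\eps^{-2}\le Q_{k,k+p}<2C_0\eps^{-2}$. If $C_0$ is a large enough constant, then
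\begin{equation}\label{burst}
w_{k+p}\ge\tfrac12R_k\cdots R_{k+p-1}w_k^2\ge cQ_{k,k+p}\,\eps^2\ge2,
\end{equation}
so $T=k+p$. By Lemma~\ref{lem:renew}(c), each of these words has conditional probability at least $c\eps^2$. Hence $\Prob(T=k+p)\ge c\psi(\eps)\Prob(k\text{ is good})$. Summing and using \eqref{good} gives the lower bound while $N\psi(\eps)$ is small. Monotonicity in $N$ gives the rest.
\end{proof}

\subsection{The Termination Time when $m$ is Even}\label{subsec:even}

When $m$ is even, $z_k$ retains the alternating sum of the $Y_j$. Write $\Delta_j=z_j-z_{j-2}$.

\begin{lemma}\label{lem:even}
Let $m$ and $k_0\ge2m$ be even, let $k_0<k\le T$, and put
\[
M_k=\sum_{j=k_0+1}^kY_j,\qquad \Gamma=Y_{k_0}+\sum_{j=k_0-m+2}^{k_0}|\Delta_j|,\qquad \mu=\max_{k_0-m\le j<k}|z_j|.
\]
If $\mu$ is below a small constant, then $\sum_{j=k_0+1}^k|\Delta_j|\le C(\Gamma+M_k)$. If also $k$ is even, then
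\begin{equation}\label{neutral}
\Big|z_k-z_{k_0}-\sum_{j=k_0+1}^k(-1)^jY_j\Big|\le C\mu(\Gamma+M_k).
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{twostep} can be rewritten as
\[
\Delta_j=Y_j-Y_{j-1}+z_{j-1}\Delta_j+(z_{j-1}^2-z_{j-1-m}^2)-(z_{j-2}^2-z_{j-m}^2).
\]
In each parenthesis the two indices have the same parity, so the difference of the two $z$'s is a sum of $\Delta$'s. Thus
\[
|\Delta_j-(Y_j-Y_{j-1})|\le C\mu\sum_{i=j-p}^j|\Delta_i|.
\]
Summing over $k_0<j\le k$ gives the first claim. Summing over the even $j$ then gives the second.
\end{proof}

We need the even and odd terms in \eqref{neutral} to have nearly the same distribution. For this we require that the endpoints of $B(0)$ and $B'(0)$ that depend on $c_1$ do not approach $0$ too quickly under the line search maps.

\medskip
\textbf{Assumption 2.} Let $\mathcal E_j$ be the set of numbers obtained from $1-c_1$ or $(2-4c_1)/3$ by applying $j$ maps of the form $r\mapsto2-2r/t$ with $t\in\mathcal T$. There is $c>0$ such that $|e|\ge c\,3^{-j}$ for all $j\ge0$ and $e\in\mathcal E_j$.

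\medskip
This holds whenever $c_1$ is rational and its reduced denominator $v$ has a prime factor larger than $3$. In particular it holds for $c_1=10^{-2},10^{-3},10^{-4}$. Indeed, each $e\in\mathcal E_j$ equals $\alpha+\beta c_1$, where $\alpha,\beta\in3^{-j-1}\mathbb Z$ and $|\beta|$ is a product of powers of $2$ and $3$. So $e$ is a nonzero integer multiple of $3^{-j-1}/v$.

It also holds for almost every $c_1$. If $\tau$ is the word that defines $e$, then $|\beta|\ge Q(\tau)$, and $\sum_{\tau\in\mathcal T^j}1/Q(\tau)=(7/4)^j$. So the values of $c_1$ for which a given constant $c$ fails have measure at most $4c\sum_j(7/12)^j$, which tends to zero with $c$.

The next lemma says that an alternating sum of the kind in \eqref{neutral} increases $(\eps+z^2)^{1/6}$ on average. For small $\zeta>0$ and $\tau\in\mathcal T^p$, define
\[
L=\log(1/\zeta),\quad K=2\lceil L^4\rceil,\quad K'=2\lceil L^2\rceil,\quad S(\tau)=\sum_{i=1}^pQ(\tau_i,\ldots,\tau_p).
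\]
Note that $Q(\tau)\le S(\tau)\le2Q(\tau)$.

\begin{lemma}\label{lem:gain}
Let Assumption 2 hold. There is a smooth, eventually constant function $\chi$ on $[0,\infty)$, with $\chi(s)\le s^{1/6}-1$, $\chi(1)=0$ and $\chi(0)<-1$, that has the following property. Let $k_0$ be a renewal time of a driven process whose parameters are $O(\sqrt\zeta)$ from time $k_0-1$ on. Let $|\kappa|\le1$, and put
\[
\Phi(x)=\chi(1+2\kappa x+x^2),\quad X_k=\zeta^3S(t_{k-p},\ldots,t_{k-1}),\quad \widehat Z=\sum_{k=k_0+K'+1}^{k_0+K}(-1)^kX_k .
\]
Then $\E[\Phi(\widehat Z)\mid\F_{k_0}]\ge cK\zeta^3L^{p-1}$ whenever $\zeta$ is below a small constant.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{appB}.
\end{proof}

We now divide the run into rounds. Let $k>2m$ be an even renewal time, with $|z_j|\le\delta$ for all $j\le k$. We say that $k$ is \emph{calm at level $\zeta$} if
\[
\eps+z_k^2\le\zeta^2,\qquad\text{and}\qquad t_j=\tfrac12,\quad w_{j+1}\le6\zeta^2\quad\text{for }k-2m\le j<k .
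\]
The level is \emph{exact} if $\eps+z_k^2=\zeta^2$. We assign the value $U=\zeta^{1/3}$ to an exact level and $U=-\zeta$ to any other level.

Suppose that $k_0$ is calm at level $\zeta$. With $M_k$ as in Lemma~\ref{lem:even}, let
\[
\theta=\inf\{k>k_0:M_k>\sqrt\zeta\},
\]
and let $k_1$ be the first settled time after $k_0+K$. The round is \emph{lost} if $k_1>k_0+K+K'$ or $\theta\le k_1$, and then we set $U'=0$. Otherwise it ends at $k_1$ with the new level
\[
\zeta'=\max\big\{\zeta^2,(\eps+z_{k_1}^2)^{1/2}\big\},
\]
whose value we denote by $U'$.

\begin{lemma}\label{lem:round}
Let $m$ be even and let Assumption 2 hold. There is a constant $\zeta_0>0$ such that if $k_0$ is calm at a level $\zeta\le\zeta_0$, then, conditionally on $\F_{k_0}$:
\begin{itemize}
\item[(i)] the round is lost with probability at most $\zeta^{10/3}$;
\item[(ii)] if it is not lost, $k_1$ is calm at level $\zeta'$, and $\zeta'\le C\sqrt\zeta$;
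\item[(iii)] $\E U'-U\ge cK\zeta^{10/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Calmness gives $|z_j|=|z_{k_0}|+O(\zeta^2)$ for $k_0-2m\le j\le k_0$, and $Y_j=O(\zeta^4)$ for $k_0-m\le j\le k_0$. So $\Gamma=O(\zeta^3)$ by \eqref{twostep}. Applying Lemma~\ref{lem:even} inductively in $k$, and then \eqref{rec}, we obtain for $k_0\le k<\theta$
\[
|z_k|=|z_{k_0}|+O(\zeta^2+M_k)=O(\sqrt\zeta),\qquad w_k=\eps+z_{k_0}^2+O(\zeta^3+M_k).
\]
In particular $|z_k|\le\delta$ for $k<\theta$, and
\begin{equation}\label{wsq}
w_k^2=(\eps+z_{k_0}^2)^2+O(\zeta^5+\sqrt\zeta\,M_k).
\end{equation}
Since the steplengths just before $k_0$ equal $1/2$, it follows that
\begin{equation}\label{Yround}
Y_k\le C\sum_{j=\max\{k_0,k-p\}}^{k-1}Q_{j,k}(\zeta^4+\sqrt\zeta\,M_j)\qquad(k_0<k\le\theta).
\end{equation}
All times below are at most $k_0+2K$. As $V_{k_0}\le3/2$, we have $\E V_j\le C$ for $j\ge k_0$.

(i) Let $\alpha_k=\E[V_k\tr{Y_k/\sqrt\zeta};k\le\theta]$ for $k>k_0$. Lemma~\ref{lem:renew}(a) gives $\E[V_jM_j;j<\theta]\le C\sqrt\zeta\sum_{i\le j}\alpha_i$. So, by \eqref{Yround} and \eqref{mom1},
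\[
\alpha_k\le CL^p\Big(\zeta^{7/2}+\sqrt\zeta\sum_{j<k}\alpha_j\Big).
\]
Since $KL^p\sqrt\zeta$ is small, summation gives
\begin{equation}\label{Mmom}
\sum_k\alpha_k\le CKL^p\zeta^{7/2}\le\zeta^{17/5},\qquad \E[V_jM_j/\sqrt\zeta;\,j<\theta]\le C\zeta^{17/5}.
\end{equation}
If $\theta$ is finite, then $\sum_{k_0<k\le\theta}\tr{Y_k/\sqrt\zeta}\ge1$. So, by Lemma~\ref{lem:renew}(e), the round is lost with probability at most $\zeta^{17/5}+C\lambda^{K'}\le\zeta^{10/3}$.

(ii) We already know that $\zeta'\le C\sqrt\zeta$. Let $W_i=\max\{w_j:k_1-im<j\le k_1\}$, so that $W_6\le C\sqrt\zeta$. Let $i\le5$ and $k_1-im<j\le k_1$. Then $|z_{j-m}|\le|z_{k_1}|+6mW_{i+1}$, and $Y_j\le CW_{i+1}^2$ because $k_1$ is settled. Hence \eqref{rec} gives $W_i\le4\zeta'^2+CW_{i+1}^2$. Using $\zeta'\ge\zeta^2$, we get in turn
\[
W_5\le C\zeta,\qquad W_4\le4\zeta'^2+C\zeta^2,\qquad W_3\le C\zeta'^2,\qquad W_2\le6\zeta'^2 .
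\]

(iii) If the level $\zeta$ is not exact, then $U'-U\ge\zeta-\zeta^2$, which suffices. Suppose that it is exact, and let $Z=(z_{k_1}-z_{k_0})/\zeta$. There are three sources of difference between $Z$ and $\widehat Z$.

First, we have $\mu\le C(\zeta+M_{k_1})$ in \eqref{neutral}. The error there, divided by $\zeta$, is thus at most $C(\zeta^3+M_{k_1}/\sqrt\zeta)$. Its expectation over rounds that are not lost is $O(\zeta^3)$, by \eqref{Mmom}.

Second, $\widehat Z$ omits the indices in $(k_0,k_0+K']$ and in $(k_0+K,k_0+K+K']$. For each of these $2K'$ indices, \eqref{Yround}, \eqref{mom1} and \eqref{Mmom} give $\E[\tr{Y_k/\zeta};k<\theta]\le C\zeta^3L^p$.

Third, for the remaining indices $k<\theta$, \eqref{wsq} and $R_j=(2/t_j)(1+O(\sqrt\zeta))$ give
\[
|Y_k/\zeta-X_k|\le C\sum_{j=k-p}^{k-1}Q_{j,k}(\zeta^{7/2}+M_j/\sqrt\zeta).
\]
In the same way, $\E[\tr{Y_k/\zeta-X_k};k<\theta]\le CL^p\zeta^{17/5}$.

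Adding these estimates, we find
\begin{equation}\label{Zerr}
\E[\tr{Z-\widehat Z};\text{ not lost}]\le C\zeta^3L^{p+2}.
\end{equation}
Take $\kappa=z_{k_0}/\zeta$, so that $s=(\eps+z_{k_1}^2)/\zeta^2$ equals $1+2\kappa Z+Z^2$. If the round is not lost, then
\[
U'\ge\zeta^{1/3}(1+\Phi(Z)).
\]
Indeed, if $\zeta'$ is exact, then $U'=\zeta^{1/3}s^{1/6}$. Otherwise $U'=-\zeta^2$ and $s<\zeta^2$, so that $1+\chi(s)\le-c$. The function $\Phi$ is bounded and Lipschitz, uniformly in $\kappa$. So Lemma~\ref{lem:gain}, \eqref{Zerr} and (i) give
\[
\E U'-U\ge\zeta^{1/3}\big(cK\zeta^3L^{p-1}-C\zeta^3L^{p+2}-C\zeta^{10/3}\big).
\]
The first term dominates because $K\ge L^4$.
\end{proof}

\begin{corollary}\label{cor:calm}
If $\zeta_0$ is small enough, then under the hypotheses of Lemma~\ref{lem:round}, $\Prob(T\le k_0+CA^{10/3}\mid\F_{k_0})\ge c$.
\end{corollary}

\begin{proof}
Perform successive rounds, with levels $\zeta_{(i)}$ and corresponding numbers $K_{(i)}$, until one is lost or the level exceeds $\zeta_0$. Call the latter outcome a win. All values of $U$ lie in $[-\zeta_0,1]$, so Lemma~\ref{lem:round}(iii) gives $\E\sum_iK_{(i)}\zeta_{(i)}^{10/3}\le C$. Every level is at least $\sqrt\eps=1/A$, and round $i$ lasts at most $2K_{(i)}$ iterations. Hence the expected total duration is at most $CA^{10/3}$.

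We may assume that $\zeta_0\le1/5$ and that $cK\ge1$ in (iii). The final value of $U$ is $0$ after a loss, so (i) and (iii) give
\[
\Prob(\text{loss})\le\E\sum_i\zeta_{(i)}^{10/3}\le\Prob(\text{win})+\zeta_0 .
\]
Thus $\Prob(\text{win})\ge2/5$. By Markov's inequality, with probability at least $1/5$ there is a win at a time $k\le k_0+CA^{10/3}$.

The level $\zeta$ at that time is exact and lies in $(\zeta_0,C\sqrt{\zeta_0}]$. So $2w_k\ge\eps+z_{k-m}^2=\zeta^2+O(\zeta^3)\ge\zeta_0^2/2$. If $t_k$ is a fixed, sufficiently small power of two, then $w_{k+1}\ge R_kw_k^2/2\ge2$. By Lemma~\ref{lem:renew}(c) this has conditional probability at least $c$.
\end{proof}

\begin{theorem}\label{thm:even}
Let $m\ge2$ be even. Under Assumption 1,
\[
\Prob(T\le N)\le C\,\frac{N\log^{m-1}A}{A^3}\qquad\text{for all }N\ge1 .
\]
If Assumption 2 also holds, then
\[
\Prob(T\le CA^{10/3})\ge c .
\]
\end{theorem}

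\begin{proof}
Let $\theta=\inf\{k:Y_1+\cdots+Y_k>\sqrt\eps\}$. By \eqref{early} and Lemma~\ref{lem:even} with $k_0=2m$, we get inductively $|z_k|\le C\sqrt\eps$ for $k<\theta$. Then \eqref{rec} gives $w_k^2/\sqrt\eps\le C(\eps^{3/2}+Y_k)$ for $1\le k<\theta$. By \eqref{mom1} and \eqref{start}, the numbers $\alpha_k=\E[V_k\tr{Y_k/\sqrt\eps};k\le\theta]$ satisfy
\[
\alpha_k\le C\log^p(1/\eps)\Big(\eps^{3/2}+\sqrt\eps\sum_{j=\max\{1,k-p\}}^{k-1}\alpha_j\Big).
\]
Summation gives $\Prob(\theta\le N)\le\sum_{k\le N}\alpha_k\le CN\eps^{3/2}\log^p(1/\eps)$, which proves the first claim.

With probability at least $c$, time $1$ is a renewal time and $t_1=\cdots=t_{2m+1}=1/2$. In that case \eqref{rec} gives $z_j=O(\eps)$, $Y_j=O(\eps^2)$ and $w_j\le2\eps$ for $j\le2m+2$. So $2m+2$ is calm at level $2\sqrt\eps\le\zeta_0$, and Corollary~\ref{cor:calm} applies.
\end{proof}

Theorems~\ref{thm:odd} and~\ref{thm:even} separate the two parities. Given $CA^{10/3}$ iterations, scaled L-BFGS-2 terminates with probability bounded away from zero. With the same number of iterations and any fixed odd $m\ge3$, scaled L-BFGS-$m$ terminates with probability $O(A^{-2/3}\log^{m-2}A)$.

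\subsection{Termination from Almost Every Point when $m$ is Large}\label{subsec:as}

So far we have said nothing about runs that leave the range $|z_k|\le\delta$ without terminating. When $m$ is large, such runs cannot last long. In this subsection
\[
\theta=\inf\{k\ge0:|z_k|>\delta\}.
\]

\begin{lemma}\label{lem:large}
There is $m_0$, depending only on $c_1$, such that $T\le\theta+m_0$ for all $m\ge m_0$, all $a>0$ and all $x_0$ with $x_0^{(1)}\ne0$.
\end{lemma}

\begin{proof}
Let $j<T$. If $r_j<1$, then $t_j\le1$, and so $u_{j+1},D_{j+1}\le\sigma_j\le D_j$. If $r_j\ge1$, the doubling stops at the first power of two exceeding $r_j$, so $\sigma_j\le2u_j$. In that case $u_{j+1}\le u_j$ and $D_{j+1}\le\varphi(z_j)\sigma_j\le u_j$. Thus $\max\{u_j,D_j\}$ is nonincreasing and is at least $\sigma_j/2$. As $\max\{u_k,D_k\}\le\sigma_{k-1}$, we conclude that $\sigma_j\le2\sigma_{k-1}$ for $1\le k\le j<T$.

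Suppose that $\theta<T$ and let $k=\theta+1$. Lemma~\ref{lem:small} gives $w_k\ge\delta^2/6$. Let
\[
G_j=\sum_{i=k}^j\frac{\sigma_{i-1}}{\sigma_{k-1}}w_i^2\ge\frac{\delta^4}{36}.
\]
For $k<j\le k+p$ with $j<T$, we have $w_j<2$, and \eqref{rec} gives
\[
G_{j-1}\le2\,\frac{\sigma_{j-1}}{\sigma_{k-1}}\,w_j<8 .
\]
The first of these inequalities also gives $G_j-G_{j-1}\ge G_{j-1}^2/8$. So the number of such $j$ is bounded in terms of $\delta$ alone. If $p$ exceeds this bound, then so must $j<T$ fail within that many steps, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:as}
Let $m\ge m_0$. For every $a>0$, scaled L-BFGS-$m$ with the bracketing line search terminates on \eqref{fdef} for almost every $x_0\in\R^n$. Under Assumption 1, and also Assumption 2 if $m$ is even,
\begin{align*}
\frac{cA^4}{\log^{m-2}A}&\le\E T\le\frac{CA^4}{\log^{m-2}A}&&\text{if $m$ is odd},\\
\frac{cA^3}{\log^{m-1}A}&\le\E T\le CA^{10/3}&&\text{if $m$ is even}.
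\end{align*}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:odd} and~\ref{thm:even}. By Lemma~\ref{lem:large}, it remains to bound $\theta$. If $\eps>\delta$ then $\theta=0$, so assume $\eps\le\delta$.

Suppose that $\Prob(\theta\le k+N\mid\F_k)\ge P$ at every renewal time $k<\theta$, for some $N\ge1$ and $P>0$. By Lemma~\ref{lem:renew}(a) and (e), the expected time from a renewal time $k$ to the first renewal time after $k+N$ is at most $N+C$. Repeating the trial shows that $\theta<\infty$ almost surely. Under Assumption 1, it shows together with \eqref{start} that $\E\theta\le CN/P$.

At a renewal time $k<\theta$, consider the words of length $p$ in $\{1/2,1/4,\ldots\}$ with $C_0\eps^{-2}\le Q<2C_0\eps^{-2}$. By \eqref{burst}, each of them forces $\theta\le k+p$. So we may take $N=p$, with $P>0$ for every $\eps$ and $P\ge c\eps^2\log^{p-1}(1/\eps)$ for small $\eps$. This gives the upper bound for odd $m$.

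It also gives the first claim. The half line $u_0>0$ is a countable union of bounded intervals on which $t_0$ is constant. If $u_0$ is uniform on one of them, then $r_1$ is uniform on a subinterval of $(0,1)$, and we have a driven process from time $1$ on.

Now let $m$ be even, and let $k<\theta$ be a renewal time. Let $k'$ be the first even integer with $k'\ge k+2m$, and follow the word $t_k=\cdots=t_{k'-1}=1/2$, which has probability at least $c$. We may assume that $\theta>k'$ along this word. If $w_j>\zeta_0^2/8$ for some $j\in(k,k']$, then taking $t_j$ to be a fixed small power of two gives $T=j+1$. Otherwise $\eps+z_{k'-m}^2\le2w_{k'}\le\zeta_0^2/4$ and $|z_{k'}|\le|z_{k'-m}|+m\zeta_0^2/8$. As we may assume $\zeta_0\le4/m$, the time $k'$ is then calm at level $\zeta_0$, and Corollary~\ref{cor:calm} applies. In all cases we may take $N=CA^{10/3}$ and $P=c$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclude}

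On \eqref{fdef}, the time that scaled L-BFGS spends at the kink is not monotone in the number of updates. For large even $m$, storing one more update multiplies the expected number of iterations by at least $A^{2/3-o(1)}$. For no $m\ge2$ is there a threshold for $a$ beyond which the method always fails, and for large $m$ failure is confined to a null set.

These results concern exact arithmetic, and we report no new experiments. They are consistent with the failures observed in \cite{AO21}. Our upper bounds on $\Prob(T\le N)$ were proved for stopping times before which $\sigma_k\le(2/3)^k\sigma_0$, by Lemma~\ref{lem:small}. When $A$ is large, the steps therefore fall below any fixed rounding level, with high probability, long before the method escapes.

Several questions remain. We have not determined the exponent for even $m$ within the range $[3,10/3]$, and we do not know whether Assumption 2 is needed. The value of $m_0$ given by our proof is very large. For $2\le m<m_0$ we have proved termination on the stated time scales with probability bounded away from zero, but not with probability one.

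\appendix
\section{Proof of Lemma~\ref{lem:renew}}\label{appA}

(a), (b) If $J_k\cap I_t$ has positive length, then $\Prob(t_k=t\mid\F_k)=V_k|J_k\cap I_t|$, and on this event $|J_{k+1}|=2|J_k\cap I_t|/(t(1-z_k))$. Hence
\[
\E[V_{k+1};t_k=t\mid\F_k]=V_k\,t(1-z_k)/2 .
\]
Iterating gives (b). At most two of the $I_t$ meet $J_k$ without lying in it. They contribute at most $V_k(1+\frac34)(1+\delta)/2\le0.9V_k$. Those that lie in $J_k$ contribute at most $CV_k\sum|I_t|\le C$. Iterating gives (a).

(c) We have $I_t\subset(0,1/2]\subset J_k$ and $|I_t|\ge t/3$.

(d) We exhibit a word of bounded length, with probability bounded below, that leads to a renewal time. By (c) it can then be extended to a fixed length.

If the current interval $J$ contains no $I_t$, it meets at most two of them, and these are adjacent. Both have $t\ge\frac23|J|$. By the computation above, one of the two possible next intervals has length at least $|J|/0.9$, and it is chosen with probability at least $ct$. So, after a number of steps bounded in terms of $v$, we reach an interval $J$ that contains some $I_t$. The largest such $t$ is at least $\frac23|J|$, so it is chosen with probability at least $c$. The next interval is $B(z)$ or $B'(z)$.

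It remains to treat $B'(z)$. First let all parameters be $0$, so that the interval is $((2-4c_1)/3,2/3)$, and choose $t=1$ repeatedly. The map $r\mapsto2-2r$ fixes $2/3$. So the interval changes sides at $2/3$ and doubles in length until its left endpoint is at most $\varphi(0)$. The next two intervals are $(2/3,1-c_1)$ and $(2c_1,2/3)$. The last one contains $1/2$ in its interior, since $c_1<1/4$. Choosing $t=1/2$ now gives an interval with left endpoint $0$, and a fixed small power of two then gives a renewal time. Along this finite word the endpoints depend continuously on the parameters. We fix $\delta$ so small that the same word works, with probability at least $c$, for all parameters in $[-\delta,\delta]$.

(e) By (a), $\E[V_{k+l}\mid\F_k]\le0.9V_k+C_1$ for some $C_1$ and all $l\ge1$. Let $v=20C_1$. By (c) and (d) there are $N$ and $c_*>0$ such that if $V_k\le v$, there is a settled time in $(k,k+N]$ with conditional probability at least $c_*$. Let $\beta=c_*/(2v)$. Then
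\[
\E[1+\beta V_{k+N};\text{ no settled time in }(k,k+N]\mid\F_k]
\]
is at most $1-c_*/2$ if $V_k\le v$, and at most $1+0.95\beta V_k$ if $V_k>v$. In both cases it is at most $\lambda'(1+\beta V_k)$ for a constant $\lambda'<1$. Iterate this, and use (a) for the last incomplete block. \qed

\section{Proof of Lemma~\ref{lem:gain}}\label{appB}

All probabilities are conditional on $\F_{k_0}$, so $\E V_k\le C$ for $k\ge k_0$.

\medskip\noindent\textbf{Step 1. The process with zero parameters.}
When all parameters are $0$, the intervals $J_k$ form a Markov chain on the countable set of intervals reachable from $B(0)$. Write $P$ for its kernel, $V(J)=1/|J|$, and $P_0(\tau\mid J)$ for the probability that the word $\tau$ is produced from $J$. Then $P_0(\tau\mid J)\le V(J)/Q(\tau)$.

We use the following form of Harris' theorem \cite{HM11}. Suppose that a Markov kernel $\mathcal P$ and a function $V\ge0$ satisfy $\mathcal PV\le\gamma V+b$ with $0<\gamma<1$. Suppose also that, for some $v>2b/(1-\gamma)$, the measures $\mathcal P(x,\cdot)$ with $V(x)\le v$ all dominate a fixed nonzero measure. Then $\mathcal P$ has a unique invariant probability $\pi$, $\pi(V)<\infty$, and there are $C$ and $\lambda<1$ such that $|\mathcal P^lg-\pi(g)|\le C\lambda^l(1+V)$ whenever $|g|\le1+V$.

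By Lemma~\ref{lem:renew}(a) and (d), this applies to a power of $P$. By uniqueness $\pi$ is invariant for $P$, and by (a) the convergence estimate holds for $P$ itself. By (d), $\pi$ gives positive mass to $B(0)$. For $\tau\in\mathcal T^p$, define
\[
\pi[\tau]=\sum_J\pi(J)P_0(\tau\mid J)\le C/Q(\tau).
\]

\medskip\noindent\textbf{Step 2. Comparison from a renewal time.}
Let $\omega=O(\sqrt\zeta)$ bound the parameters. We claim that, from any renewal time not earlier than $k_0$, the probability $\Prob(\tau)$ of any $\tau\in\mathcal T^l$ satisfies
\begin{equation}\label{compare}
|\Prob(\tau)-P_0(\tau\mid B(0))|\le C^{l^2}\omega/Q(\tau).
\end{equation}
Number the times from the renewal time. Let $J_i$ and $J_i^0$, for $0\le i\le l$, be the possibly empty intervals along $\tau$ for the given process and for the process with zero parameters. Then
\begin{equation}\label{wordprob}
\Prob(\tau)=\frac{|J_l|}{|J_0|}\,\frac{\prod_{i<l}(1-z_i)}{Q(\tau)},
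\end{equation}
and likewise for $P_0$. By Assumption 2, choose $\gamma=c\,3^{-l}\le1/50$ below the absolute values of all elements of $\mathcal E_0,\ldots,\mathcal E_l$. We may assume that $(C_2/\gamma)^{l+1}\omega\le\gamma/2$ for a large constant $C_2$. Otherwise \eqref{compare} follows at once from \eqref{wordprob}.

We show by induction that every nonzero endpoint of a nonempty $J_i$ lies within $(C_2/\gamma)^{i+1}\omega$ of $\{2/3\}\cup\mathcal E_0\cup\cdots\cup\mathcal E_i$, and hence is at least $\gamma/2$. This is clear for the endpoints of $B(z)$ and $B'(z)$. Any other endpoint of $J_{i+1}$ is $F_{t,z_i}(e)$, where $t=\tau_{i+1}$ and $e$ is an endpoint of $J_i$ in the closure of $I_t$. Then $t\ge e\ge\gamma/2$. So, on applying $F_{t,0}$ to the nearby point, the error is multiplied by at most $4/\gamma$ and increased by $O(\omega)$. If the nearby point is $2/3$, then $t=1$, and $F_{1,0}$ fixes $2/3$. This completes the induction. The same statement holds for $J_i^0$.

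Let $\rho_i$ be the measure of the symmetric difference of $J_i$ and $J_i^0$, so that $\rho_0\le C\omega$. We claim that
\[
\rho_{i+1}\le(C/\gamma)(\rho_i+\omega).
\]
If $\tau_{i+1}\ge\gamma/2$, this follows from the slope of $F$ and the Lipschitz dependence of $F$ and $I_t$ on $z$. If $\rho_i\ge\gamma/2$, it is trivial. In the remaining case, $J_i$ and $J_i^0$ either both contain $(0,\gamma/2)$ or both miss it. The next intervals are then both empty or both full images, and $\rho_{i+1}\le C\omega$. Thus $\rho_l\le C^{l^2}\omega$, and \eqref{wordprob} gives \eqref{compare}.

\medskip\noindent\textbf{Step 3. Independence of parity.}
Let $j=\lceil L^{1/3}\rceil$, $k\ge k_0+2j$ and $\tau\in\mathcal T^p$. Consider the event $(t_k,\ldots,t_{k+p-1})=\tau$. By Lemma~\ref{lem:renew}(a), (b) and (e), its part with no settled time in $(k-2j,k-j]$ has probability at most $C\lambda^j/Q(\tau)$. Otherwise, condition on the first such time $k'$, which is a renewal time. Apply \eqref{compare} to every word of length $k-k'$ followed by $\tau$, and sum, using $\sum_{\mathcal T^l}1/Q=(7/4)^l$. Since $k-k'\ge j$, Step 1 now gives
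\begin{equation}\label{station}
\big|\Prob\big((t_k,\ldots,t_{k+p-1})=\tau\big)-\pi[\tau]\big|\le\frac{C\lambda^j+C^{j^2}\omega}{Q(\tau)}\le\frac{C}{L^2Q(\tau)} .
\end{equation}

\medskip\noindent\textbf{Step 4. Construction of $\chi$.}
Let $g(x)=(1+x)^{1/3}+|1-x|^{1/3}-2$. We first show that
\begin{equation}\label{lattice}
\sum_{j\in\mathbb Z}\frac{g(2^jx)}{2^jx}\ge0.03\qquad(x>0).
\end{equation}
We may take $1/2<x\le1$. On $(0,1]$, $g$ is a power series in $x^2$ with negative coefficients, so $g(x)/x^2$ is decreasing. Evaluation at $0.7$ and $1$ gives
\[
g(x)\ge-0.28x^2\ \text{ on }(0,0.7],\qquad g(x)\ge-0.741x^2\ \text{ on }(0,1].
\]
On $[1,\infty)$, $g$ is increasing, and $g(1.4)>0$. If $x>0.7$, the terms with $j\le1$ therefore sum to at least $-0.741-0.28=-1.021$. If $x\le0.7$, they sum to at least $-0.56x-0.741/(2x)\ge-1.021$.

For $y\ge2$ we have $g(y)=y^{1/3}(2+g(1/y))-2\ge1.93y^{1/3}-2$. So, with $y=4x\in(2,4]$, the terms with $j\ge2$ sum to at least $5.21y^{-2/3}-4/y$. This expression decreases on $[2,4]$ and exceeds $1.06$ at $y=4$. This proves \eqref{lattice}.

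Let $\eta>0$ be small and $G\ge3$ large. Choose a smooth function $\chi(s)\le s^{1/6}-1$, with equality on $[1/4,G^2]$. On $[0,1/4]$ require $\chi(s)\ge s^{1/6}-1-\eta$ and $\chi(0)<-1$. On $[G^2,\infty)$ require $\chi$ to be nonnegative and eventually constant. Then $\Phi$, $\Phi'$ and $\Phi''$ are bounded uniformly in $\kappa$, and $\Phi(0)=0$. So $\Psi(x)=\Phi(x)+\Phi(-x)$ satisfies $|\Psi(x)|\le C\tr{x}^2$.

By concavity, for $x>0$,
\[
(1+2\kappa x+x^2)^{1/6}+(1-2\kappa x+x^2)^{1/6}-2\ge g(x).
\]
Hence $\Psi\ge g$ on $(0,1/2]$, $\Psi\ge g-2\eta$ on $(1/2,G-1]$, and $\Psi\ge0\ge g-2(1+x)^{1/3}$ beyond. Replacing $g$ by $\Psi$ thus lowers the sum in \eqref{lattice} by at most $8\eta+O(G^{-2/3})$. Fix $\eta$ and $G$ so that this is at most $0.01$. As $|\Psi(x)|\le Cx^2$, there is a constant $x_*>0$ such that
\begin{equation}\label{onesided}
\sum_{j\ge0}\frac{\Psi(2^jx)}{2^jx}\ge0.01\qquad(0<x\le x_*).
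\end{equation}

\medskip\noindent\textbf{Step 5. Reduction to one term.}
The bounds on $\Phi$ give $|\Phi(x+y)-\Phi(x)-\Phi(y)|\le C\tr x\tr y$. So
\[
\Phi(\widehat Z)\ge\sum_k\Phi\big((-1)^kX_k\big)-C\sum_{k<k'}\tr{X_k}\tr{X_{k'}} .
\]
If $k'-k\ge p$, two applications of \eqref{mom1} give $\E\tr{X_k}\tr{X_{k'}}\le C\zeta^6L^{2p}$. If $d=k'-k<p$, the two words share a block of $p-d$ letters, and each has $d$ letters of its own. The first sum in \eqref{sums} is at most $C\tr x^{3/4}$. Using Lemma~\ref{lem:renew}(b) and summing first over the letters that are not shared, we get
\[
\E\tr{X_k}\tr{X_{k'}}\le C\sum_{\tau\in\mathcal T^{p-d}}\frac{\tr{\zeta^3Q(\tau)}^{3/2}}{Q(\tau)}\le C\zeta^3L^{p-2}.
\]
By \eqref{station} and \eqref{sums}, replacing the law of $(t_{k-p},\ldots,t_{k-1})$ by $\pi[\cdot]$ changes $\E\Phi(\pm X_k)$ by at most $C\zeta^3L^{p-2}$. Half of the indices in $\widehat Z$ are even. Therefore
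\begin{equation}\label{reduced}
\E\Phi(\widehat Z)\ge\frac{K-K'}2\sum_{\tau\in\mathcal T^p}\pi[\tau]\,\Psi(\zeta^3S(\tau))-CK\zeta^3L^{p-2}.
\end{equation}

\medskip\noindent\textbf{Step 6. The main term.}
It remains to show that the sum in \eqref{reduced} is at least $c\zeta^3L^{p-1}$. Expand $\pi[\tau]$ as a sum over $J$, and let $t_*\le1/4$ be a power of two.

By \eqref{sums}, the intervals $J$ with an endpoint in $(0,t_*]$ contribute at most $C\eta(t_*)\zeta^3L^{p-1}$ in absolute value. Here $\eta(t_*)$ is the sum of $\pi(J)V(J)$ over these intervals. It tends to $0$ with $t_*$, because $\pi(V)<\infty$. For fixed $t_*$, the words with a letter larger than $t_*$ contribute $o(\zeta^3L^{p-1})$ as $\zeta\to0$. This follows from \eqref{sums} with $l=p-1$ if $p>1$, and from $|\Psi(x)|\le Cx^2$ if $p=1$.

For the remaining pairs $(J,\tau)$, the probability $P_0(\tau\mid J)$ vanishes unless $J\supset(0,t_*)$ and $\tau_1,\ldots,\tau_{p-1}$ are powers of two, since $B'(0)\subset(1/3,2/3]$. In that case it equals $V(J)\beta/Q(\tau)$, where $\beta$ is $|B(0)|$ or $|B'(0)|$ according as $\tau_p$ is or is not a power of two. The sum of $\pi(J)V(J)$ over these $J$ lies between $\pi(B(0))>0$ and $\pi(V)$.

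Fix the prefix $\tau'=(\tau_1,\ldots,\tau_{p-1})$ and the type of $\tau_p$. As $\tau_p$ is repeatedly halved, $\zeta^3S(\tau)$ runs through a sequence $x,2x,4x,\ldots$ with $x\le C\zeta^3Q(\tau')/t_*$. Meanwhile $S(\tau)/Q(\tau)\in[1,2]$ stays constant. So, if $x\le x_*$, \eqref{onesided} gives
\[
\sum_{\tau_p}\frac{\Psi(\zeta^3S(\tau))}{Q(\tau)}=\zeta^3\,\frac{S(\tau)}{Q(\tau)}\sum_{j\ge0}\frac{\Psi(2^jx)}{2^jx}\ge0.01\,\zeta^3 .
\]
For small $\zeta$ this applies to all prefixes with $Q(\tau')\le1/\zeta$. There are at least $cL^{p-1}$ of these, with $c$ independent of $t_*$. The prefixes with $x>x_*$ have $Q(\tau')\ge ct_*\zeta^{-3}$, and in absolute value they contribute at most $C\sum1/Q(\tau')=o(\zeta^3L^{p-1})$.

The sum in \eqref{reduced} is therefore at least $(c-C\eta(t_*)-o(1))\zeta^3L^{p-1}$. Choosing first $t_*$ and then $\zeta$ small completes the proof. \qed

\end{document}
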